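# A Sector Covering Theorem and the Sampling Cost of Wide Phase Ranges in Complex Signal Recovery

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Modulated atomic gauges were introduced to recover complex signals whose magnitude is structured and whose phases are only known to lie in an interval $S$. We study how many measurements any method can save under this model. When $|S|\le\pi$, we prove that recovering every phase pattern of a signal with $n$ non-zero entries requires at least $n\tan^2(|S|/4)$ complex-linear measurements, even if the magnitude is known. For non-negative atoms whose combinations are pinned by a few entries, such as coarse nodal finite elements, we construct measurements with which the atomic gauge saves a fraction of order $\pi-|S|$. This order is therefore optimal. The lower bound follows from a plank-type theorem: sectors that cover $\mathbb C^d\setminus\{0\}$ have total angle larger than $d$, which is sharp up to a factor $\pi$. Finally, for signals of constant magnitude and $m<n$ measurements, the smallest achievable worst-case phase ambiguity is exactly $\min\{\pi,|S|-\pi m/n\}$, provided $|S|\ge(2-m/n)\pi$ and $n-m$ divides $n$.

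**INDEX TERMS** Atomic gauge, lower bounds, magnetic resonance imaging, plank problems, signal reconstruction.

## I. INTRODUCTION

A structured vector $x_0\in\mathbb C^n$ can often be reconstructed from $m\ll n$ linear measurements $\mathcal L(x_0)$ by minimizing the gauge of a suitable collection of atoms [1]. In magnetic resonance imaging (MRI) the structure is usually in the magnitude, and much less is known about the phase. For this setting, Arrieta and Sing-Long [2] start from real atoms $\mathcal A$ and a product of intervals $\Theta=S_1\times\dots\times S_n$. They form the collection
$$\mathcal A_\Theta=\{M_\theta a:\ \theta\in\Theta,\ a\in\mathcal A\},\qquad (M_\theta a)_k=e^{i\theta_k}a_k,$$
and use the gauge of its closed convex hull in the problem
$$\underset{x}{\text{minimize}}\ \ \rho_{C_{\mathcal A_\Theta}}(x)\quad\text{subject to}\quad \mathcal L(x)=\mathcal L(x_0).\tag{1}$$
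Their experiments suggest that wider intervals demand more samples, and they leave recovery guarantees open.

We ask how much better one could do with the best measurements and the best decoder, if recovery must succeed for every $\theta\in\Theta$. Suppose every $S_k$ equals $S$, with $0<|S|<\pi$, and $x_0$ has no zero entries. Counting parameters gives $m\ge n/2$. We know of no stronger published bound for fixed $S$ and large $n$, and for measurements that are only real-linear this count is essentially attained (Section VI-B).

For complex-linear measurements, such as Fourier samples, the answer is different. For the atoms considered in Section IV, the optimal sampling fraction satisfies
$$\tan^2\frac{|S|}{4}\ \le\ \frac mn\ \le\ 1-\Big\lceil\frac{\pi}{\pi-|S|}\Big\rceil^{-1}+o(1).\tag{2}$$
The lower bound holds for every decoder, and the upper bound is achieved by (1). As $|S|$ increases to $\pi$, nearly all $n$ measurements become necessary, and no method saves more than about $\pi$ times as many as (1) does.

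These results bear on three neighboring problems:

1) *Partial Fourier imaging:* Information about the phase is routinely used to omit part of the spectrum [3], and magnitude constraints have been used to estimate the phase from such data [4]. We show that sampling a contiguous band determines all phases in $S$ only if $m/n\ge|S|/\pi$.

2) *Plank problems:* The theorems of Bang [5] and Ball [6], and the zone theorem of Jiang and Polyanskii [7], bound the total width of a covering by a quantity independent of the dimension. Zhang [8] recently applied plank theorems and volume estimates to componentwise inequalities. For our sectors, a volume estimate gives total angle at least $\pi$. We prove a bound that grows linearly with the dimension.

3) *Phase rank:* Goucha and Gouveia [9] study the least rank of a matrix whose entries have prescribed arguments. We show that a matrix whose columns realize all sign patterns keeps almost full rank under small phase errors, whatever the moduli of its entries.

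The main proof combines two known ideas. One is the rescaling of linear forms due to Barthe [10] and Forster [11], of which we prove the variant we need. The other is Bang's extremal choice of signs [5], which Nazarov [12] also used inside a larger extremal problem. Our step is to optimize the lengths of Bang's vectors together with their signs. The width of each plank then becomes proportional to the modulus of the corresponding entry, and planks turn into sectors. Classical sector bounds for zeros of polynomials [13] and eigenvalues of $P$-matrices [14] suggested the conjecture in Section VII. They apply to square systems, whereas ours are rectangular.

Section II fixes notation, and Section III states the covering theorem. Section IV treats exact recovery, and Section V the ambiguity left when exact recovery fails. Section VI contains extensions, and Section VII describes what remains open. All proofs are collected at the end.

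## II. PRELIMINARIES

We write $a\wedge b$ for the minimum, $a_+$ for the positive part, $|S|$ for the length of an interval, $\#T$ for the cardinality of a set, and $\mathbf 1$ for the vector of ones. For $z\ne0$, let
$$\psi(z)=\arcsin\big(|\operatorname{Im}z|/|z|\big)\in[0,\pi/2]$$
be the angle between $z$ and the real axis. The closed convex hull of $\mathcal A$ is $C_{\mathcal A}$, and $\rho_C(x)=\inf\{t>0:x\in tC\}$.

*Assumption 1:* Except in Section VI, the map $\mathcal L:\mathbb C^n\to\mathbb C^m$ is complex-linear, and each $S_k$ is a closed interval centered at $0$ with $0<|S_k|\le2\pi$.

We set $\beta_k=(\pi-|S_k|)_+$ and, for $u\in\mathbb R^n$,
$$X_\Theta(u)=\{M_\theta u:\theta\in\Theta\}.$$
A decoder can recover all of $X_\Theta(u)$ only if $\mathcal L$ is injective on this set. We therefore need to describe differences of unimodular numbers.

*Lemma 1: A number $z\neq0$ equals $e^{i\theta}-e^{i\theta'}$ for some $\theta,\theta'\in S_k$ if and only if $|z|\le2$ and*
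$$\psi(z)\ \ge\ \arcsin\frac{|z|}2+\frac{\pi-|S_k|}2.\tag{3}$$
*In that case the angular distance between $e^{i\theta}$ and $e^{i\theta'}$ is $2\arcsin(|z|/2)$.*

## III. COVERINGS BY SECTORS

By Lemma 1, injectivity fails when the kernel contains a non-zero vector whose entries all avoid certain sectors around the real axis. Our main result produces such a vector.

*Theorem 1: Let $\ell_1,\dots,\ell_n$ be linear forms on a complex vector space of dimension $d\ge1$. Let $p_1,\dots,p_n\in[0,1]$ satisfy $\sum_kp_k\le d$. Then there is $h\ne0$ such that*
$$|\operatorname{Im}\ell_k(h)|\ \ge\ \frac{p_k}{2-p_k}\,|\ell_k(h)|,\qquad k=1,\dots,n.\tag{4}$$

The forms need not be normalized or in general position.

A *sector of angle* $\beta\in(0,\pi]$ is a set $\{h:\ell(h)\ne0,\ \psi(\ell(h))<\beta/2\}$, where $\ell$ is a complex-linear form. Thus it confines $\arg\ell(h)$ to an open arc of length $\beta$ modulo $\pi$. Multiplying $\ell$ by a unimodular constant moves this arc to any position.

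*Corollary 1: If finitely many sectors cover $\mathbb C^d\setminus\{0\}$, their angles add up to more than $d$. For every $\varepsilon>0$ there is such a covering with total angle at most $\pi d+\varepsilon$.*

## IV. EXACT RECOVERY

### A. A LOWER BOUND FOR EVERY DECODER

*Theorem 2: Let $u\in\mathbb R^n$ have support $I$, and suppose $\mathcal L$ is injective on $X_\Theta(u)$. Then $m\ge\#I/2$ and*
$$m\ \ge\ \sum_{k\in I}\tan^2\frac{|S_k|\wedge\pi}{4}\ \ge\ \#I-\sum_{k\in I}\beta_k.\tag{5}$$

Since $u$ is fixed, no prior on the magnitude and no choice of atoms can circumvent this bound.

### B. MEASUREMENTS FOR THE ATOMIC GAUGE

*Assumption 2:* The set $\mathcal A$ is compact, contains the origin, and consists of vectors with non-negative entries.

*Definition 1:* Let $t=\rho_{C_{\mathcal A}}(u)<\infty$. A set of indices $T$ *pins* $u$ if $u$ is the only $v\in tC_{\mathcal A}$ with $v_k\ge u_k$ for all $k\in T$.

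For example, let $\mathcal A=\{0,a_1,\dots,a_r\}$, and suppose each $a_j$ has a *node*, that is, an index where it is positive and the other atoms vanish. This holds for piecewise constant elements on disjoint cells, and for piecewise linear elements with vertices on the grid. The $r$ nodes pin every $u=\sum c_ja_j$ with $c_j\ge0$. Indeed, any $v\in tC_{\mathcal A}$ equals $\sum c_j'a_j$ with $\sum c'_j\le\sum c_j$, and the inequalities at the nodes give $c_j'\ge c_j$.

*Theorem 3: Suppose Assumption 2 holds, and let $T$ be a set of indices. Let $B_1,\dots,B_d$ be disjoint sets of indices with $\sum_{k\in B_j}\beta_k\ge\pi$ for each $j$. Then there is an explicit $\mathcal L$ with*
$$m\le n-d+\#T+1$$
*such that $x_0=M_\theta u$ is the unique minimizer of (1) for every $\theta\in\Theta$ and every $u$ pinned by $T$.*

Together, the two theorems determine the order of the number of measurements that can be saved.

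*Corollary 2: Suppose Assumption 2 holds and $T$ pins some vector without zero entries. Let $m^\star$ be the least $m$ for which some $\mathcal L$ has the recovery property in Theorem 3. Then*
$$\frac1{2\pi}\sum_k\beta_k-\#T-2\ \le\ n-m^\star\ \le\ \sum_k\beta_k.$$
*If all $S_k$ equal a fixed $S$ with $|S|<\pi$, and $\#T=o(n)$, then $m^\star$ satisfies (2). Both statements remain true if (1) is replaced by the best possible decoder.*

For instance, at $|S|=0.9\pi$ the bounds in (2) are $0.729$ and $0.9$. At $|S|=0.99\pi$ they are $0.969$ and $0.99$.

## V. PHASE AMBIGUITY

Failure of injectivity would matter less if indistinguishable signals were always very close. In this section all $S_k$ equal $S$, and $\delta=m/n\in(0,1)$ is the sampling fraction.

*Definition 2:* The *ambiguity* $\Delta(\mathcal L)$ is the largest angular distance between $x_k$ and $x'_k$, over all indices $k$ and all $x,x'\in X_\Theta(\mathbf 1)$ with $\mathcal L(x)=\mathcal L(x')$.

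Every estimator has a worst-case entrywise phase error of at least $\Delta(\mathcal L)/2$. Any estimate in $X_\Theta(\mathbf 1)$ that agrees with the data has error at most $\Delta(\mathcal L)$.

We call $\mathcal L$ *real up to phases* if $\ker\mathcal L=M_\gamma(V+iV)$ for some $\gamma\in\mathbb R^n$ and some subspace $V\subset\mathbb R^n$.

*Theorem 4: Let $\Delta_0=\pi\wedge(|S|-\pi\delta)_+$.*

1) *Every $\mathcal L$ satisfies $\Delta(\mathcal L)\ge\pi\wedge(|S|-4\arctan\sqrt\delta)$.*
2) *If $|S|\ge(2-\delta)\pi$, every $\mathcal L$ satisfies $\Delta(\mathcal L)\ge\Delta_0$.*
3) *If $\mathcal L$ is real up to phases, then $\Delta(\mathcal L)\ge\Delta_0$ for every $S$.*
4) *If $n-m$ divides $n$, there is an $\mathcal L$ with $\Delta(\mathcal L)=\Delta_0$ for every $S$.*

By the first part, below the threshold in Theorem 2 the ambiguity is bounded away from zero uniformly in $n$. By the second and fourth parts, the optimal ambiguity is exactly $\Delta_0$ when both of their hypotheses hold.

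The third part covers the partial discrete Fourier transform on any frequency set with $\Omega=c-\Omega\pmod n$ for an integer $c$, and in particular on a contiguous band. Indeed, multiplying the $k$-th entry by $e^{-\pi ick/n}$ makes its kernel invariant under conjugation.

The maps constructed for Theorem 3 are also real up to phases. Hence, when $|S|=\pi(1-1/q)$ for an integer $q\ge2$, the optimal sampling fraction for $X_\Theta(\mathbf 1)$ within this class tends to $|S|/\pi$. It is achieved by (1) with $\mathcal A=\{0,\mathbf 1\}$.

## VI. EXTENSIONS

### A. FINITE UNIONS OF INTERVALS

Non-centered intervals and their unions are also considered in [2]. For them the lower bound depends only on a measure.

*Proposition 1: Let each $S_k$ be a non-empty finite union of compact intervals, whose image in $\mathbb R/\pi\mathbb Z$ has measure $\nu_k$. If a complex-linear $\mathcal L$ is injective on $X_\Theta(\mathbf 1)$, then $n-m\le\sum_k(\pi-\nu_k)$.*

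### B. REAL-LINEAR MEASUREMENTS

*Proposition 2: Suppose Assumption 2 holds and the $S_k$ are centered closed intervals with $|S_k|\le\pi$. Then the recovery property in Theorem 3 holds for a real-linear map with at most $n+\#T+1$ real outputs.*

At $|S_k|=\pi$, a complex-linear map needs $2n$ real outputs for signals of full support. The additional cost in Theorem 2 is therefore due to complex linearity.

### C. MATRICES WITH APPROXIMATE SIGN PATTERNS

*Proposition 3: Let $0<\alpha<\pi/2$ and let $Z$ be a complex matrix with $n$ rows. Suppose that for each $\sigma\in\{\pm1\}^n$ some column $z$ has $z_k\ne0$ and $|\arg(\sigma_kz_k)|<\alpha$ for all $k$. Then*
$$\operatorname{rank}Z>n\,\frac{1-\sin\alpha}{1+\sin\alpha}.$$
*If $q$ divides $n$ and $\alpha>\pi/(2q)$, some such matrix has rank at most $n-n/q$.*

For comparison, taking real parts gives rank at least $n/2$, and Forster's spectral bound [9], [11] cannot exceed $\sqrt n$.

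## VII. CONCLUSION AND FUTURE WORK

For signals of full support and phase ranges $|S|<\pi$, recovery of all phase patterns allows one to omit at most a fraction $\pi-|S|$ of the complex measurements. Under the hypotheses of Corollary 2, the modulated atomic gauge attains this order.

We have not determined the optimal constant. In particular, for equal intervals the bound (5) improves on parameter counting only when $|S|>4\arctan(1/\sqrt2)\approx0.784\pi$. We conjecture that $d$ can be replaced by $\pi d$ in Corollary 1. This would give $\Delta(\mathcal L)\ge\Delta_0$ in all cases, which Theorem 4 proves only for wide intervals or for maps that are real up to phases.

Our lower bounds concern the worst phase pattern. They do not address random phases or the mean squared error.

## PROOFS

### A. PROOF OF LEMMA 1

Write $\theta=\phi+a$ and $\theta'=\phi-a$. Both lie in $S_k$ exactly when $|\phi|+|a|\le|S_k|/2$, and
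$$e^{i\theta}-e^{i\theta'}=2i\sin(a)e^{i\phi}.\tag{6}$$
Every representation of $z$ in this form has $|a|\ge\arcsin(|z|/2)$ and $|\phi|\ge\pi/2-\psi(z)$. If $|z|\le2$, one representation attains both bounds, because the sign of $a$ is free. This gives (3). The last assertion is the relation between a chord and its angle. $\square$

### B. PROOF OF THEOREM 1 AND COROLLARY 1

We begin with a variant of the rescaling in [10], [11].

*Lemma 2: Suppose all $p_k>0$ and $\sum_kp_k<d$. There are a subspace $V\ne\{0\}$, a Hermitian norm on $V$, and numbers $c_k>0$ for $k\in K=\{k:\ell_k|_V\ne0\}$ such that*
$$\sum_{k\in K}c_k|\ell_k(h)|^2\le\|h\|^2\quad(h\in V),\qquad \max_{h\in V,\ \|h\|=1}c_k|\ell_k(h)|^2=p_k\quad(k\in K).\tag{7}$$

*Proof of Lemma 2:* For a subspace $W$, let $w(W)$ be the sum of the $p_k$ with $\ell_k|_W\ne0$. Choose $V$ of least dimension subject to $w(V)<\dim V$. The whole space qualifies and $\{0\}$ does not. If $K$ is empty, any Hermitian norm works, so assume it is not.

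For $J\subset K$, let $r(J)$ be the rank of the forms $\ell_k|_V$, $k\in J$. If $J\neq\emptyset$, their common kernel $W\subset V$ has dimension $\dim V-r(J)<\dim V$. By minimality $w(W)\ge\dim W$, and therefore
$$\sum_{k\in J}p_k\le w(V)-w(W)<r(J).$$
Since there are finitely many $J$, some $\varepsilon>0$ satisfies
$$r(J)\ge\varepsilon+\sum_{k\in J}p_k\qquad(\emptyset\ne J\subset K).\tag{8}$$

Fix a basis of $V$ and regard the forms as row vectors. For $t\in\mathbb R^K$, define
$$H(t)=\mathrm{Id}+\sum_{k\in K}e^{t_k}\ell_k^*\ell_k,\qquad F(t)=\log\det H(t)-\sum_{k\in K}p_kt_k.$$
Sylvester's determinant identity and expansion in principal minors give
$$\det H(t)=\sum_{J\subset K}G_J\exp\Big(\sum_{k\in J}t_k\Big).$$
Here $G_J\ge0$ is the Gram determinant of the forms indexed by $J$, and $G_\emptyset=1$. Let $G$ be the smallest positive $G_J$.

Given $t$, scan the indices with $t_k>0$ in decreasing order of $t_k$. Keep an index if its form is independent of those already kept, and call the resulting set $J$. Then $G_J\ge G$. For each $s\ge0$, the set $J$ contains exactly $r(K_s)$ elements of $K_s=\{k:t_k>s\}$. By (8),
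$$\sum_{k\in J}t_k=\int_0^\infty r(K_s)\,ds\ \ge\ \varepsilon\max_k(t_k)_++\sum_kp_k(t_k)_+.$$
It follows that
$$F(t)\ge\log G+\varepsilon\max_k(t_k)_++\sum_kp_k(-t_k)_+.$$
Thus $F$ is coercive and has a minimizer $t$. At this point $\nabla F=0$, which reads $e^{t_k}\ell_kH(t)^{-1}\ell_k^*=p_k$.

Take $c_k=e^{t_k}$ and $\|h\|^2=h^*H(t)h$. The first part of (7) follows from the definition of $H$. The second holds because the squared dual norm of $\ell_k$ is $\ell_kH(t)^{-1}\ell_k^*$. $\square$

*Proof of Theorem 1:* Indices with $p_k=0$ can be discarded. It suffices to prove the result for the weights $(1-\varepsilon)p_k$, since a limit point of unit solutions as $\varepsilon\to0$ satisfies (4). We may thus assume $0<p_k<1$ and $\sum p_k<d$.

Apply Lemma 2. For $k\notin K$, every $h\in V$ satisfies (4), so we may assume $K\ne\emptyset$. Let $\langle\cdot,\cdot\rangle$ be the real part of the Hermitian product on $V$. For $k\in K$ define $f_k,g_k\in V$ by
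$$\sqrt{c_k}\,\ell_k(h)=\langle f_k,h\rangle+i\langle g_k,h\rangle.$$
The norm is invariant under multiplication by unimodular scalars, so (7) gives $\|f_k\|^2=\|g_k\|^2=p_k$. Define $\gamma_k\in(0,\pi/2)$ by
$$\sin^2\gamma_k=\frac1{2-p_k},\qquad\cos^2\gamma_k=\frac{1-p_k}{2-p_k}.$$
For $\sigma\in\{\pm1\}^K$ and $r\in\mathbb R^K$, let
$$v(\sigma,r)=\sum_{k\in K}r_k\big(\cos\gamma_k\,f_k+\sigma_k\sin\gamma_k\,g_k\big).$$
Consider the problem
$$\underset{\sigma,\,r,\,h}{\text{maximize}}\ \ \langle v(\sigma,r),h\rangle\quad\text{subject to}\quad\|r\|_2=1,\ \ h\in V,\ \ \|h\|=1.\tag{9}$$
Let $(\sigma,r,h)$ be a maximizer, let $\lambda$ be the optimal value, and write $\sqrt{c_k}\ell_k(h)=\xi_k+i\eta_k$. The objective at this point is
$$\lambda=\sum_kr_k(\xi_k\cos\gamma_k+\sigma_k\eta_k\sin\gamma_k).$$
The Cauchy–Schwarz inequality and (7) give $\lambda\le1$. Since $f_k\neq0$, some $v(\sigma,r)$ is non-zero, so $\lambda>0$. We will show that $h$ satisfies (4).

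First keep $h$ fixed. For given signs, the maximum over $r$ is the Euclidean norm of the vector with entries $\xi_k\cos\gamma_k+\sigma_k\eta_k\sin\gamma_k$. At the optimum this vector equals $\lambda r$, and each sign maximizes the modulus of its entry. Hence
$$\lambda|r_k|=|\xi_k|\cos\gamma_k+|\eta_k|\sin\gamma_k.\tag{10}$$

Next keep $r$ fixed. Optimality in $h$ gives $v(\sigma,r)=\lambda h$, and no other choice of signs produces a longer vector. Reversing $\sigma_k$ therefore yields
$$\|\lambda h-2\sigma_kr_k\sin\gamma_k\,g_k\|^2\le\lambda^2.$$
Expanding the square, we obtain $p_kr_k^2\sin\gamma_k\le\lambda\sigma_kr_k\eta_k$. Whether or not $r_k=0$, this implies
$$p_k|r_k|\sin\gamma_k\le\lambda|\eta_k|.\tag{11}$$

Multiply (11) by $\lambda$ and use (10) together with $\lambda\le1$:
$$p_k\sin\gamma_k\big(|\xi_k|\cos\gamma_k+|\eta_k|\sin\gamma_k\big)\le|\eta_k|.$$
By the choice of $\gamma_k$ this is
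$$p_k\sqrt{1-p_k}\,|\xi_k|+p_k|\eta_k|\le(2-p_k)|\eta_k|,$$
that is, $p_k|\xi_k|\le2\sqrt{1-p_k}\,|\eta_k|$. Squaring and adding $p_k^2\eta_k^2$ gives $p_k^2(\xi_k^2+\eta_k^2)\le(2-p_k)^2\eta_k^2$, which is (4). $\square$

For later use, when $0\le\beta\le\pi$ we define
$$p(\beta)=\frac{2\sin(\beta/2)}{1+\sin(\beta/2)}=1-\tan^2\frac{\pi-\beta}4.\tag{12}$$
Then $p(\beta)\le\beta\wedge1$. With $p_k=p(\beta)$, condition (4) says that either $\ell_k(h)=0$ or $\psi(\ell_k(h))\ge\beta/2$.

*Proof of Corollary 1:* If the angles add up to at most $d$, so do their images under $p$. Theorem 1 then gives a non-zero vector outside every sector. For the second statement, use the $2d$ forms $h\mapsto h_j$ and $h\mapsto ih_j$, each with an angle slightly larger than $\pi/2$. $\square$

### C. PROOF OF THEOREM 2

Restrict $\mathcal L$ to the coordinates in $I$ and multiply its $k$-th column by $u_k$. This reduces the claim to $u=\mathbf 1$.

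Suppose a non-zero $h\in\ker\mathcal L$ has $\psi(h_k)>\beta_k/2$ whenever $h_k\ne0$. Then the non-zero entries of a small positive multiple of $h$ satisfy (3). That multiple is a difference of two elements of $X_\Theta(\mathbf 1)$, contradicting injectivity. It remains to find such an $h$ when either bound fails.

If $2m<n$, the kernel contains a non-zero purely imaginary vector, which has this property because $\beta_k<\pi$.

If the first inequality in (5) fails, then (12) gives
$$\sum_kp(\beta_k)<n-m\le\dim\ker\mathcal L.$$
By continuity we can choose $\beta_k'\in(\beta_k,\pi)$ with $\sum_kp(\beta_k')\le\dim\ker\mathcal L$. Theorem 1, applied to the coordinate forms on $\ker\mathcal L$, gives the required $h$.

The second inequality in (5) follows from $p(\beta)\le\beta$. $\square$

### D. PROOF OF THEOREM 3 AND COROLLARY 2

*Lemma 3: Under Assumption 2, let $T$ pin $u$ and let $x_0=M_\theta u$ with $\theta\in\Theta$. Suppose $h$ vanishes on $T$ and has an entry $h_k\ne0$ with $|\arg h_k|\le(\pi-|S_k|)/2$. Then $\rho_{C_{\mathcal A_\Theta}}(x_0+h)>\rho_{C_{\mathcal A_\Theta}}(x_0)$.*

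*Proof of Lemma 3:* The convex hulls of $\mathcal A$ and $\mathcal A_\Theta$ are compact and contain the origin. With $t=\rho_{C_{\mathcal A}}(u)$ we thus have $u\in tC_{\mathcal A}$ and $x_0\in tC_{\mathcal A_\Theta}$.

If the conclusion fails, then $x=x_0+h$ also belongs to $tC_{\mathcal A_\Theta}$. Write $x=t\sum_j\mu_jM_{\theta^{(j)}}a_j$ with convex weights $\mu_j$, and put $v=t\sum_j\mu_ja_j\in tC_{\mathcal A}$. The atoms are non-negative, so $|x_l|\le v_l$ for every $l$. For $l\in T$ this gives $u_l\le v_l$. Since $T$ pins $u$, we conclude that $v=u$, and in particular $|x_k|\le u_k$.

On the other hand, $|\arg h_k-\theta_k|\le\pi/2$, so
$$|x_k|^2=u_k^2+2u_k\operatorname{Re}(e^{-i\theta_k}h_k)+|h_k|^2>u_k^2.$$
This is a contradiction. $\square$

*Proof of Theorem 3:* Remove from the blocks all indices with $\beta_k=0$. For each $j$, choose numbers $\gamma_k$, $k\in B_j$, so that the closed intervals of length $\beta_k$ centered at $\gamma_k$ cover $[-\pi/2,\pi/2]$.

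For $\xi\in\mathbb C^d$, define $h(\xi)_k=e^{-i\gamma_k}\xi_j$ when $k\in B_j$, and $h(\xi)_k=0$ outside the blocks. The subspace
$$N=\Big\{h(\xi):\ \sum_j\xi_j=0,\ \ h(\xi)_k=0\text{ for }k\in T\Big\}$$
has dimension at least $d-1-\#T$. Let $\mathcal L$ be a surjective map with kernel $N$. It has the stated number of outputs and is real up to phases.

Let $h=h(\xi)\in N$ be non-zero. The non-zero $\xi_j$ add up to zero, so one of them has $\operatorname{Re}\xi_j\ge0$. Its argument is within $\beta_k/2$ of $\gamma_k$ for some $k\in B_j$. Then $h_k\ne0$ and $|\arg h_k|\le\beta_k/2$. By Lemma 3, every feasible point other than $x_0$ has a larger gauge. $\square$

*Proof of Corollary 2:* Theorem 2 gives the lower bounds on $m^\star$ for every decoder.

For the upper bounds, scan the indices and close a block as soon as its $\beta_k$ add up to at least $\pi$. Each block has sum less than $2\pi$, and the remainder has sum less than $\pi$. The number of blocks is thus larger than $\sum_k\beta_k/(2\pi)-1/2$, and Theorem 3 gives the first claim. When all $S_k=S$, use $\lfloor n/q\rfloor$ blocks of size $q=\lceil\pi/(\pi-|S|)\rceil$ to obtain (2). $\square$

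### E. PROOF OF THEOREM 4

Throughout this proof, $\kappa=1-\delta$.

*Lemma 4: If a non-zero $h\in\ker\mathcal L$ has $\psi(h_k)\ge\alpha$ whenever $h_k\ne0$, then $\Delta(\mathcal L)\ge\pi\wedge(|S|-\pi+2\alpha)$.*

*Proof of Lemma 4:* Denote the right-hand side by $2a$; we may assume $a>0$. Scale $h$ so that $\max_k|h_k|=2\sin a$. Every non-zero entry satisfies (3), and Lemma 1 gives two indistinguishable signals at angular distance $2a$ in some entry. $\square$

*Part 1:* Apply Theorem 1 on $\ker\mathcal L$ with all $p_k=\kappa$. Since
$$\frac{\kappa}{2-\kappa}=\frac{1-\delta}{1+\delta}=\cos\big(2\arctan\sqrt\delta\big),$$
Lemma 4 applies with $\alpha=\pi/2-2\arctan\sqrt\delta$.

*Part 2:* Put $b=(|S|-\pi)/2$ and $a=(\pi/2)\wedge(b+\pi\kappa/2)$, so that $2a=\Delta_0$. The hypothesis gives
$$0\le a-b\le\pi\kappa/2\le b.$$
Let $P$ be the orthogonal projector onto $\ker\mathcal L$, and let $P_{jj}$ be its largest diagonal entry. Taking the trace shows that $P_{jj}\ge\kappa$. Let $v$ be the $j$-th column of $P$ divided by $P_{jj}$. From $|P_{kj}|^2\le P_{kk}P_{jj}$ and $P^2=P$ we get
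$$v_j=1,\qquad|v_k|\le1,\qquad\sum_k|v_k|^2=1/P_{jj}\le1/\kappa.$$

Consider $h=2\sin(a)e^{i\phi}v$. For an index with $t=|v_k|>0$, the values $\phi\in\mathbb R/\pi\mathbb Z$ for which $h_k$ violates (3) form an open arc of length $2(\arcsin(t\sin a)-b)_+<\pi$. Convexity of the arcsine on $[0,1]$ gives $\arcsin(t\sin a)\le ta$. Moreover,
$$(a-b)t^2-(ta-b)=(1-t)\big(b-(a-b)t\big)\ge0.$$
The arc therefore has length at most $2(a-b)t^2\le\pi\kappa|v_k|^2$.

These lengths add up to at most $\pi$. Finitely many proper open arcs that cover a circle must overlap, so our arcs do not cover $\mathbb R/\pi\mathbb Z$. For an uncovered $\phi$, every non-zero entry of $h$ satisfies (3). Since $|h_j|=2\sin a$, Lemma 1 gives $\Delta(\mathcal L)\ge2a$.

*Part 3:* Let $\ker\mathcal L=M_\gamma(V+iV)$, so that $\dim V\ge n-m$. Fix $0<\alpha<\pi\kappa/2$. For uniformly distributed $\phi$, the expected number of indices with $\psi(e^{i(\phi+\gamma_k)})<\alpha$ is $2\alpha n/\pi<n-m$.

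Choose $\phi$ with fewer than $n-m$ such indices, and a non-zero $v\in V$ that vanishes on them. Lemma 4 applies to $h=e^{i\phi}M_\gamma v$. Letting $\alpha$ increase to $\pi\kappa/2$ proves the claim.

*Part 4:* Let $q=n/(n-m)$ and split the indices into $n-m$ blocks of size $q$. Let $\ker\mathcal L$ consist of the vectors whose restriction to each block has the form $(\xi e^{i\pi l/q})_{l=0}^{q-1}$, with $\xi$ depending on the block. This map is real up to phases, so $\Delta(\mathcal L)\ge\Delta_0$.

Conversely, let $h$ be a difference of two indistinguishable signals, and consider a block with $\xi\ne0$. All its entries have modulus $|\xi|$, and one of them has $\psi\le\pi/(2q)$. By (3), the angular distance at every index of this block is
$$2\arcsin(|\xi|/2)\le\pi/q-\pi+|S|=|S|-\pi\delta.$$
Angular distances never exceed $\pi$, so $\Delta(\mathcal L)\le\Delta_0$. $\square$

### F. PROOF OF PROPOSITIONS 1, 2 AND 3

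*Proof of Proposition 1:* Suppose the inequality fails, so that $d=\dim\ker\mathcal L>\sum_k(\pi-\nu_k)$. Let $F_k\subset\mathbb R/\pi\mathbb Z$ be the complement of the image of the interior of $S_k$. It is compact and has measure $\pi-\nu_k$. We can thus cover each $F_k$ by finitely many open arcs, with all the lengths adding up to at most $d$.

Each arc used for $F_k$ defines a sector in $\ker\mathcal L$ through the argument of $h_k/i$. By Corollary 1, some non-zero $h\in\ker\mathcal L$ avoids all these sectors. Each non-zero entry then has the form $ir_ke^{i\phi_k}$, with $r_k$ real and $\phi_k$ interior to $S_k$. By (6), a small multiple of $h$ is a difference of two elements of $X_\Theta(\mathbf 1)$, a contradiction. $\square$

*Proof of Proposition 2:* Measure every $\operatorname{Im}x_k$, the sum $\sum_k\operatorname{Re}x_k$, and $\operatorname{Re}x_k$ for $k\in T$. A non-zero vector in the kernel is real, vanishes on $T$, and has a positive entry. Lemma 3 applies. $\square$

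*Proof of Proposition 3:* If the bound fails, the space $\{h:h^tZ=0\}$ has dimension at least $np(2\alpha)>0$. By Theorem 1 it contains a non-zero $h$ with $\psi(h_k)\ge\alpha$ whenever $h_k\ne0$. Choose signs so that $\arg(\sigma_kh_k)\in[\alpha,\pi-\alpha]$ at these indices, and let $z$ be the column associated with $\sigma$. Every non-zero product $h_kz_k$ has positive imaginary part. This contradicts $h^tz=0$.

For the second statement, fix signs $\sigma_0,\dots,\sigma_{q-1}$ and consider the open convex cones
$$Q_l=\sigma_le^{i\pi l/q}\{z\ne0:|\arg z|<\alpha\}.$$
If $0\notin\sum_lQ_l$, separation gives a line through the origin that misses every $\pm Q_l$. This is impossible, because these cones cover $\mathbb C\setminus\{0\}$ when $\alpha>\pi/(2q)$. Hence $\sum_le^{i\pi l/q}z_l=0$ has a solution with $z_l\neq0$ and $|\arg(\sigma_lz_l)|<\alpha$.

Apply this to $n/q$ disjoint blocks of rows, for each sign vector. The resulting columns satisfy the same $n/q$ independent linear equations, so their span has dimension at most $n-n/q$. $\square$

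## REFERENCES

[1] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, pp. 805–849, 2012.

[2] C. Arrieta and C. A. Sing-Long, "Extensions of real atomic gauges for complex signal recovery," *IEEE Access*, 2019, doi: 10.1109/ACCESS.2019.2960826.

[3] D. C. Noll, D. G. Nishimura, and A. Macovski, "Homodyne detection in magnetic resonance imaging," *IEEE Trans. Med. Imag.*, vol. 10, no. 2, pp. 154–163, 1991.

[4] A. A. Samsonov, O. Wieben, K. M. Johnson, and W. F. Block, "Nonlinear magnitude-constrained estimation of image phase for accelerated flow imaging," in *Proc. ISMRM*, 2007, p. 149.

[5] T. Bang, "A solution of the 'plank problem'," *Proc. Amer. Math. Soc.*, vol. 2, pp. 990–993, 1951.

[6] K. Ball, "The plank problem for symmetric bodies," *Invent. Math.*, vol. 104, pp. 535–543, 1991.

[7] Z. Jiang and A. Polyanskii, "Proof of László Fejes Tóth's zone conjecture," *Geom. Funct. Anal.*, vol. 27, pp. 1367–1377, 2017.

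[8] T. Zhang, "Plank theorems, Gaussian probabilistic estimates and Rump's 100 Euro conjecture," 2026, *arXiv:2603.07423*.

[9] A. P. Goucha and J. Gouveia, "The phase rank of a matrix," 2021, *arXiv:2111.01962*.

[10] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, pp. 335–361, 1998.

[11] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, no. 4, pp. 612–625, 2002.

[12] F. L. Nazarov, "The Bang solution of the coefficient problem," *St. Petersburg Math. J.*, vol. 9, no. 2, pp. 407–419, 1998.

[13] N. Obrechkoff, "Sur un problème de Laguerre," *C. R. Acad. Sci. Paris*, vol. 177, pp. 102–104, 1923.

[14] R. B. Kellogg, "On complex eigenvalues of M and P matrices," *Numer. Math.*, vol. 19, pp. 170–175, 1972.
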